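# Optimization Solution Functions Need Quadratically Many Samples in the Horizon for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization-based policies are attractive for offline reinforcement learning (RL) because they have few parameters, but the existing guarantee for linear programming (LP) actors grows exponentially with the planning horizon $T$. We determine the correct dependence. With $d$ learned prices per stage, the minimax sample complexity is of order $dT^2$, although there are only $d(T+1)$ prices. The lower bound already holds for a single battery with a ramping cost and virtual electricity prices, with an exactly realizable critic and exponentially decaying sensitivity (EDS) around the optimal prices. The proof makes this fixed LP store $\Omega(T^2)$ bits in a price profile and retrieve the bit addressed by the load forecast. A pessimistic learner attains the same rate.

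## I. Introduction

Many controllers solve a lookahead optimization and execute the first planned action. Offline RL can tune such a controller from logged data. In the implicit actor-critic (iAC) framework of Khattar and Jin [1], the actor is the solution of a horizon-$T$ program, and the critic is a monotone transformation of its optimal value.

For LP actors, the guarantee in [1, Thm. IV.1] has two terms. The first is proportional to the error in the learned parameters. The second is statistical, and at constant confidence it has order
$$\frac{\psi_{\max}\sqrt{C^*}}{1-\gamma}\left(\frac{C_{\mathcal F,\Pi}}{n}\right)^{1/3}.$$
Here $n$ is the sample size, $\gamma$ is the discount factor, $\psi_{\max}$ bounds the critic, and $C^*$ measures distribution shift. The constant $C_{\mathcal F,\Pi}$ counts active sets and is exponential in $T$.

Two improvements seem plausible. Parameter counting suggests that about $dT$ samples should suffice. The EDS property [4], under which late parameters barely affect the first action, suggests that $T$ should not matter at all. We ask *how far the dependence on the horizon can be reduced*, and show that neither improvement is possible.

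*Contributions.* We study the single-battery case of the building controller used in [1], [2]. First, we show that moving only its last price across an interval of fixed length can switch the first action between full charge and full discharge $2^{\Omega(T)}$ times (Proposition 1). Second, we show that its actor and critic can encode $\Omega(dT^2)$ independent decisions with constant margin (Theorem III.1). Third, we prove that the minimax suboptimality is
$$\Theta\left(\psi_{\max}\min\left\{1,\ \frac{1}{1-\gamma}\sqrt{\frac{C^*dT^2}{n}}\right\}\right) \tag{1}$$
under Bellman completeness, for large $T$, $C^*\ge2$ and $n\le 2^T$ (Theorems IV.1 and IV.2). For larger $n$, the two bounds differ by a factor $\mathcal O(\sqrt{\log(n)/T})$.

### A. Related Work

The constant $C_{\mathcal F,\Pi}$ comes from the covering bound in [3]. Upper bounds that multiply a dimension by the logarithm of a vertex count are known in contextual linear optimization [5], [6] and for learned LP projections [7]. The lower bounds in [6], [7] lack the second factor. For inventory policies with $T$ parameters, [8] gives a lower bound linear in $T$. To our knowledge, no earlier lower bound for a price-parameterized predictive controller is superlinear in its number of prices.

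Parametric LPs can have exponentially many breakpoints [10], and this happens on the Klee–Minty cube [9], [11]. Deep networks attain superlinear VC dimension by bit extraction [12], [13]. We use both ideas, as well as iterated tent maps [14] and Yarotsky's identity relating them to the square function [15]. Those constructions choose their constraint matrix or network freely. Here the matrix is fixed by the battery, and only the forecast and the prices can be chosen. Realizability also requires us to control the optimal value exactly.

Pessimistic offline RL is known to attain the rate $n^{-1/2}$ [16]–[18], and our upper bound is a standard analysis of the estimator of [16]. Our reduction from encoded bits to suboptimality follows the pattern of tabular lower bounds [19]. The new part is the encoding.

*Notation.* We write $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$ and $\Delta^2z_t=z_{t+1}-2z_t+z_{t-1}$. The constant $c>0$ and all implied constants are absolute.

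*Paper organization.* Section II fixes the model. Section III gives the construction, Section IV derives the minimax rate, and Section V concludes. All proofs are in the Appendix.

## II. Preliminaries

### A. Markov decision process and offline RL

Consider a discounted Markov decision process with mean reward $r$, transition kernel $P$ and known initial distribution $\rho$. A policy $\pi$ has return $J(\pi)$, action-value function $Q^\pi$, normalized discounted state-action distribution $\nu^\pi$, and Bellman operator $\mathcal T^\pi$.

The dataset $\mathcal D$ contains $n$ independent tuples $(s,a,R,s')$ with $(s,a)\sim\mu$ and $s'\sim P(\cdot\mid s,a)$. The observed reward satisfies $|R|\le\psi_{\max}$ and has conditional mean $r(s,a)$. Let $\Pi=\{\pi_\theta\}$ be the actor class, $\pi_{\theta^*}$ a best policy in it, and $\mathcal F$ the critic class.

**Assumption 1** (Realizability and completeness). For all $\pi\in\Pi$ and $f\in\mathcal F$, both $Q^\pi$ and $\mathcal T^\pi f$ belong to $\mathcal F$.

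**Assumption 2** (Coverage). There is $C^*\ge1$ such that, for $\pi=\pi_{\theta^*}$ and all $f\in\mathcal F$,
$$\|f-\mathcal T^\pi f\|_{2,\nu^\pi}^2\le C^*\|f-\mathcal T^\pi f\|_{2,\mu}^2 .$$

Completeness is not assumed in [1]. Including it strengthens our lower bound, and our upper bound uses it. For general function classes, realizability and coverage alone do not suffice [20].

### B. Optimization solution functions and EDS property

An *LP actor* maximizes a linear objective over a pointed polyhedron determined by the state. The objective is affine in $\theta\in\Theta\subseteq\mathbb R^p$, and the maximum is attained. The policy $\pi_\theta(s)$ is the first action of the lexicographically first optimal vertex. Let $\phi(s,a;\theta)$ be the optimal value with the first action fixed to $a$. As in the experiments of [1], the critic warps this value affinely:
$$\mathcal F=\{f=\omega_1\phi(\cdot,\cdot;\theta')+\omega_2:\ \theta'\in\Theta,\ \omega_1\ge0,\ \omega_2\in\mathbb R,\ \|f\|_\infty\le\psi_{\max}\}.$$

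The *battery actor* has state $s=(\chi,x_0,e_{-1},\ell_{0:T})$. This consists of a day type $\chi\in[d]$, the current charge, the previous net consumption, and a net-load forecast. Its parameters are the prices $\theta=(\zeta_{t,\chi})\in[0,5]^{d(T+1)}$. It solves
$$\begin{aligned}\max_{a_{0:T}}\quad&-\sum_{t=0}^T\big(|e_t-e_{t-1}|+\zeta_{t,\chi}\,e_t\big)\\ \text{s.t.}\quad&e_t=\ell_t+a_t,\qquad x_{t+1}=x_t+a_t,\qquad |x_{t+1}|\le3 .\end{aligned}\tag{2}$$
For $d=1$, this is the surrogate reward and price range of [1, Sec. V-A], applied to one lossless battery whose charge is measured from half capacity. With one epigraph variable per absolute value, (2) has four inequalities per stage. All states that we construct have $x_0=0$, so the first action ranges over $[-3,3]$.

The EDS property says that changing only the stage-$t$ parameter gives
$$|\pi_\theta(s)-\pi_{\theta'}(s)|\le H\lambda^t\|\zeta_t-\zeta_t'\|_2,\qquad H\ge1,\ \lambda\in(0,1).\tag{3}$$
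In [1], it is obtained near $\theta^*$ from the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition (SSOSC).

**Definition 1.** The actor is *regular* at $(s,\theta)$ if its LP has a unique solution and the constraints active there are linearly independent.

At a regular point, every active inequality has a positive multiplier, since a zero multiplier would give an optimal edge. Hence LICQ and SSOSC hold, and the solution is locally constant in $\theta$. In particular, (3) holds locally for every $H$ and $\lambda$.

## III. Expressive power of the battery actor

### A. Levers and folds

Take $d=1$ for now. Choose times $h_{-1}=0$ and $1=h_0<h_1<\dots<h_M\le T$. For $i\in[M]$, *block* $i$ is the interval $[h_{i-1},h_i]$.

We describe the forecast by numbers $c_0,\dots,c_{T+1}$, and a plan by $z_t=x_t+c_t$. The capacity constraint is then $|z_t-c_t|\le3$. A *floor* of height $v$ at time $t$ means $c_t=v+3$, which forces $z_t\ge v$. A *ceiling* means $c_t=v-3$, which forces $z_t\le v$. There are two kinds of block, with times measured from the start of the block.

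- A **lever** has length 4, a gain $g_i\in\{1,\frac13\}$, an offset $\kappa_i\in[-1,1]$ and an orientation $o_i=\pm1$. At time $4/(1+g_i)$ it has a floor if $o_i=1$ and a ceiling if $o_i=-1$, of height $\kappa_i/(1+g_i)$.
- A **fold** has length 18, a floor of height $-\frac23$ at time 12, and a ceiling of height $-\frac29$ at time 16.

Block 1 is always a lever. There is a floor of height 0 at time $T+1$, and $c_t=0$ at all remaining times.

Let $B$ be the linear interpolant of $B_{h_i}=120(-1)^i$ for $-1\le i\le M$ and $B_{-1}=B_{T+1}=0$. The state is
$$x_0=0,\qquad e_{-1}=-120,\qquad \ell_t=B_{t+1}-B_t+c_{t+1}-c_t .\tag{4}$$
Set $\sigma_{h_i}=(-1)^{i+1}$ for $-1\le i\le M$, set $\sigma_t=1$ at time 15 of each fold, and set $\sigma_t=0$ otherwise. Given weights $w_0,\dots,w_M$, the prices are
$$\zeta_t=\tfrac52+\sigma_{t+1}-\sigma_t-\sum_{i\ge0:\ h_i\le t}w_i .\tag{5}$$
Once the order of the blocks is fixed, gains, offsets and orientations affect only the state. Weights affect only the prices.

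Starting from $q_M=w_M$ and $y_0=a$, define a backward and a forward recursion:
$$\begin{array}{lll}\text{lever } i:& q_{i-1}=w_{i-1}-g_iq_i,& y_i=\kappa_i-g_iy_{i-1},\\[2pt] \text{fold } i:& q_{i-1}=w_{i-1}-|q_i|/2,\quad& y_i=-\operatorname{sgn}(q_i)(1+y_{i-1}/2).\end{array}\tag{6}$$

**Lemma 1.** Suppose that:

1. $\|w\|_1\le1/12$;
2. every $q_i$ is nonzero, and $o_i=\operatorname{sgn}q_i$ for every lever;
3. $|y_i|<2$ for all $i\ge1$ and $a\in[-3,3]$.

Then the prices (5) lie in $(0,5)$, the actor is regular at the state (4), and for all $a\in[-3,3]$,
$$-\phi(s,a;\theta)=\Gamma(w)+q_0a+\sum_{\text{levers}}q_i\kappa_i-\sum_{\text{folds}}|q_i|,\tag{7}$$
where $\Gamma(w)=420+120\sum_{i=0}^M(-1)^iw_i$.

Thus (2) runs a program with one register $q$, backward in time. Prices add to the register, the forecast scales it, and folds take its absolute value. Its final sign decides the first action.

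### B. Sensitivity of the actor

Fix $K\ge2$ and $\eta>0$, and let $L=K+1$. Give block 1 the data $(g_1,\kappa_1,o_1)=(\frac13,0,1)$. Let blocks $2,\dots,L$ be folds, and let any later blocks be levers. Set
$$w_0=\tfrac23\eta4^{-K},\qquad w_1=3\eta4^{-K},\qquad w_i=\eta4^{i-L}\quad(2\le i<L).\tag{8}$$
These weights sum to at most $\eta$. Let $S(x)=4\operatorname{dist}(x,\mathbb Z)-1$.

**Lemma 2.** Suppose that $u_0=q_L/\eta$ lies in $[-1,1]$ and that $u=S(2^{K-2}u_0)$ satisfies $0<|u|<1$. Then conditions 2 and 3 of Lemma 1 hold for all indices $i\le L$, and
$$q_0a-\sum_{\text{folds}}|q_i|=-\eta\left[u_0^2+\frac{1-4^{-K}}3+4^{-K}\Big(\frac{ua}3-u^2\Big)\right].\tag{9}$$

**Proposition 1.** Let $T=18K+5$ with $K\ge2$. There are a state, prices $\zeta_0,\dots,\zeta_{T-1}$, and an interval of length $1/12$ with the following property. For all but finitely many $\zeta_T$ in the interval, the actor is regular and its first action is $\pm3$. The sign alternates at $2^K$ equally spaced points, and every point of the interval is within $2^{-K}/24$ of one of them.

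So the hypotheses for local EDS hold at almost every price in the interval. Yet around each such price, (3) fails on the ball of radius $2^{-K}$ unless $H\lambda^T\ge6\cdot2^K$.

### C. Capacity of the actor and the critic

Proposition 1 reads one distant digit of one price. We next let the forecast choose both the stored number and the digit. One obstacle remains: the term $u_0^2$ in (9) is exponentially larger than the term containing the action, so a bounded critic could not display the digit. We cancel it exactly by storing each number together with its square.

**Theorem III.1.** Let $I,m\ge1$ be integers with $77+40m+8I\le T$. There are states $s_{j,k}$ for $j\in[dI]$ and $k\in[m]$, a gain $\bar\omega_1=300I\cdot4^{2m+4}$, and a number $\bar\omega_2$ with the following property. For every $b\in\{0,1\}^{dI\times m}$ there is $\theta_b\in\Theta$ such that the actor is regular at every $(s_{j,k},\theta_b)$ and
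$$F_b(s_{j,k},a):=\bar\omega_1\phi(s_{j,k},a;\theta_b)+\bar\omega_2=\tfrac13u^b_{j,k}\,a-(u^b_{j,k})^2\tag{10}$$
for all $a\in[-3,3]$, where
$$u^b_{j,k}=4\sum_{i=1}^kb_{j,i}3^{i-1-k}+3^{-k}-1\ \in\ \begin{cases}(\frac13,1),&b_{j,k}=1,\\ (-1,-\frac13),&b_{j,k}=0.\end{cases}\tag{11}$$
Moreover, $\|\theta_b-\theta_{b'}\|_\infty\le(3/4)^m$ for all $b,b'$.

The actor charges fully at $s_{j,k}$ if $b_{j,k}=1$ and discharges fully otherwise. With $I$ and $m$ proportional to $T$, its VC dimension is therefore $\Omega(dT^2)$. The critic displays the same bits with constant margin, using one warp for all $b$.

## IV. Minimax analysis

### A. Lower bound

**Theorem IV.1.** Let $T\ge157$, $d,n\ge1$, $C^*\ge2$ and $\gamma\in(0,1)$. There is a finite family of instances for the battery actor, all satisfying Assumptions 1 and 2, such that every learner has
$$\mathbb E\big[J(\pi_{\theta^*})-J(\hat\pi)\big]\ge c\,\psi_{\max}\min\left\{1,\ \frac1{1-\gamma}\sqrt{\frac{C^*dT^2}{n}}\right\}$$
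on at least one of them. The learner may know the family and may return any randomized policy. In addition:

1. transitions do not depend on the action, and every $Q^\pi$ and $\mathcal T^\pi f$ is affine in the action with slope at most $\psi_{\max}$ in absolute value;
2. the actor is regular at $\theta^*$ in every state;
3. the vectors $\theta^*$ of any two instances differ by at most $2^{-cT}$ in each entry.

Item 1 gives the smoothness required in [1], since $\mathcal F$ may be restricted to its $\psi_{\max}$-Lipschitz members. Item 2 gives LICQ, SSOSC and local EDS. By item 3, the learner knows $\theta^*$ to exponential accuracy before seeing any data. The parameter-error term of [1] can thus be made exponentially small, and the lower bound falls on the statistical term.

For $C^*=2$, the data distribution is that of a behavior policy which charges or discharges according to a fair coin. The bound also survives a sufficiently small strictly convex term in the cost, as shown after its proof.

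### B. Matching performance guarantee

Write $f(\rho,\pi)=\mathbb E_{s\sim\rho}f(s,\pi(s))$ and $Y=R+\gamma f(s',\pi(s'))$. Following [16], define
$$\mathcal E_{\mathcal D}(f,\pi)=\mathbb E_{\mathcal D}(f(s,a)-Y)^2-\inf_{f'\in\mathcal F}\mathbb E_{\mathcal D}(f'(s,a)-Y)^2 .$$
Let $\hat\pi\in\Pi$ maximize, to within $\psi_{\max}/n$,
$$\mathcal L(\pi)=\inf_{f\in\mathcal F}\big\{(1-\gamma)f(\rho,\pi)+\beta\,\mathcal E_{\mathcal D}(f,\pi)\big\}.$$

**Theorem IV.2.** Consider an LP actor with $p$ parameters whose polyhedra, with or without the first action fixed, have at most $V$ vertices. Under Assumptions 1 and 2, the choice $\beta=\psi_{\max}^{-1}\sqrt{C^*n/(p\log(2nV))}$ gives
$$\mathbb E\big[J(\pi_{\theta^*})-J(\hat\pi)\big]\le\mathcal O\left(\frac{\psi_{\max}}{1-\gamma}\sqrt{\frac{C^*p\log(2nV)}n}\right).$$

Since $C_{\mathcal F,\Pi}$ bounds the number of vertices, the complexity is at most $d(T+1)\log(2nC_{\mathcal F,\Pi})$. For the battery, $V\le2^{4(T+1)}$, and the suboptimality never exceeds $2\psi_{\max}$. Together with Theorem IV.1, this proves (1).

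### C. Scope of the result

*The ramping cost causes the extra factor $T$.* Without it, the first action depends on $\theta$ only through the sign of $\zeta_{1,\chi}-\zeta_{0,\chi}$, and $\phi$ is affine in $(x_0,\ell_{0:T},a)$ for each day type. The proof of Theorem IV.2 then gives $dT\log(2n)$ in place of $p\log(2nV)$.

*The instances are finely tuned.* Their loads and prices are bounded by absolute constants, but the warp gain is exponential in $m$. This is necessary for (10). Indeed, $F_b$ is $\mathcal O(\bar\omega_1T)$-Lipschitz in $\theta_b$ in the sup norm, so a packing argument gives $Im=\mathcal O(T\log(2+\bar\omega_1T))$. Our constants are not optimized, and the lower bound does not cover the horizon $T=24$ used in [1].

## V. Conclusion

For LP actors with learned prices and affinely warped, Bellman-complete critics, the exponential dependence on the horizon in the iAC guarantee can be reduced to $T^2$ and no further. One battery with a ramping cost attains this limit, even when EDS holds around the optimal prices.

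## Appendix: Proofs

### Proof of Lemma 1

By (5), $|\zeta_t-\frac52|\le2+\frac1{12}$, so the prices lie in $(0,5)$. By (6), $|q_i|\le\|w\|_1\le\frac1{12}$ for all $i$.

**Rewriting the cost.** Put $z_{-1}=0$ and $E=B+z$. Then $z_0=0$ and $z_1=a$. By (4), $e_t=E_{t+1}-E_t$ for $-1\le t\le T$, so the ramp at time $t$ is $\Delta^2E_t$. Summation by parts gives
$$\sum_{t=0}^T\zeta_te_t=\tfrac52(E_{T+1}-E_0)-\sigma_0e_{-1}-\sum_{t=0}^T\sigma_t\Delta^2E_t+\sum_{i=0}^Mw_i(E_{h_i}-E_{T+1}).$$
Let $G=\sum_{t=0}^T(|\Delta^2E_t|-\sigma_t\Delta^2E_t)$, a sum of nonnegative terms. The cost, meaning the negative of the objective in (2), equals
$$\Gamma(w)+G+\Big(\tfrac52-\sum_iw_i\Big)z_{T+1}+\sum_iw_iz_{h_i}.\tag{12}$$
The backward recursion gives
$$\sum_iw_iz_{h_i}=q_0a+\sum_{\text{levers}}q_i(z_{h_i}+g_iz_{h_{i-1}})+\sum_{\text{folds}}\big(q_iz_{h_i}+\tfrac12|q_i|z_{h_{i-1}}\big).\tag{13}$$

**Lower bound on the cost.** Let $G_i$ be the part of $G$ coming from interior times of block $i$. At those times, $\Delta^2E=\Delta^2z$. Measure time from the start of the block. The identities below follow by substituting
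$$z_t=z_0+t(z_1-z_0)+\sum_{\tau\ge1}(t-\tau)_+\Delta^2z_\tau .$$

For a lever, with $t_i=4/(1+g_i)$,
$$z_4+g_iz_0=(1+g_i)z_{t_i}+\sum_{\tau=1}^3\big[4-\tau-(1+g_i)(t_i-\tau)_+\big]\Delta^2z_\tau .$$
The brackets lie in $[0,2]$. Since $o_i=\operatorname{sgn}q_i$, the floor or ceiling shows that this lever's term in (13) is at least $q_i\kappa_i-2|q_i|G_i$.

For a fold,
$$z_{18}+\tfrac12z_0=\tfrac32z_{12}+\sum_{\tau=1}^{17}\big[18-\tau-\tfrac32(12-\tau)_+\big]\Delta^2z_\tau,\tag{14}$$
$$z_{18}-\tfrac12z_0=3z_{16}-\tfrac52z_{12}+\sum_{\tau=1}^{17}\big[18-\tau-3(16-\tau)_++\tfrac52(12-\tau)_+\big]\Delta^2z_\tau .\tag{15}$$
All brackets lie in $[-6,6]$. At $\tau=15$, where $G_i$ charges only negative ramps, the bracket is 3 in (14) and 0 in (15). Using $z_{12}\ge-\frac23$ and $z_{16}\le-\frac29$, we obtain
$$\pm z_{18}+\tfrac12z_0\ge-1-6G_i .$$
So this fold's term in (13) is at least $-|q_i|-6|q_i|G_i$.

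Since $6|q_i|\le\frac12$ and $z_{T+1}\ge0$, every feasible plan with first action $a$ satisfies
$$\text{cost}\ \ge\ \text{right side of (7)}+\tfrac12G+2z_{T+1}.\tag{16}$$

**A plan attaining the bound.** Set $z_{h_i}=y_i$ and $z_{T+1}=0$. In each fold set $z_{15}=-\frac56-\frac14y_{i-1}$. Interpolate linearly between these values.

Each lever meets its floor or ceiling with equality. In a fold,
$$z_{12}=-\tfrac23,\qquad \Delta^2z_{15}=\tfrac13\big(y_i+1+\tfrac12y_{i-1}\big),\qquad z_{16}=-\tfrac29+\tfrac13\big(y_i-1-\tfrac12y_{i-1}\big).$$
Because $|y_i|=1+\frac12y_{i-1}>0$, we have $\Delta^2z_{15}\ge0$ and $z_{16}\le-\frac29$, and exactly one of these is an equality. Also $|z_t|<3$ for all $t\ge2$ in global time, so all other capacity bounds at those times are slack.

At each $h_i$, including $h_{-1}$, we have $\sigma_{h_i}\Delta^2B_{h_i}\ge240/18>12\ge|\Delta^2z_{h_i}|$. The ramp there is therefore nonzero and has sign $\sigma_{h_i}$. Hence $G=0$, and (6), (12) and (13) give (7).

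**Regularity.** Since $q_0\ne0$, the optimal first action is $-3\operatorname{sgn}q_0$. Any optimal plan has $G=0$ and $z_{T+1}=0$ by (16), and it makes every block estimate tight. As $q_i\neq0$, this forces $z_{h_i}=y_i$. By (14) or (15), it also forces $z_{12}=-\frac23$ in each fold. Together with $G=0$, these values determine the plan, so the optimum is unique.

After eliminating the equalities, the LP has $2(T+1)$ variables. Each stage has one active epigraph inequality, and a second one exactly when its ramp is zero. The zero ramps and active capacity bounds are counted as follows.

| Part of the horizon | Zero ramps | Active capacity bounds |
|---|---|---|
| First action | 0 | 1 |
| Lever | 3 | 1 |
| Fold with $q_i>0$ | 17 | 1 |
| Fold with $q_i<0$ | 16 | 2 |
| After $h_M$ | $T-h_M$ | 1 |

Each block contributes its length, so the total is $T+1$. Exactly $2(T+1)$ inequalities are thus active. A unique optimum is a vertex, so they are linearly independent. ∎

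### Proof of Lemma 2

Let $u_{l+1}=1-2|u_l|$. We have $u_1=-S(u_0/2)$ and $1-2|S(x)|=S(2x)$. Hence $u_l=S(2^{l-2}u_0)$ for $l\ge2$, and $u_K=u$. If $u_l=0$ for some $l<K$, then $|u_K|=1$, which is excluded.

From (6) and (8),
$$q_{L-l}=\eta4^{-l}u_l\quad(0\le l<K),\qquad q_1=\eta4^{-K}(2+u)>0,\qquad q_0=-\tfrac13\eta4^{-K}u .$$
This gives condition 2. Condition 3 follows from $|y_1|\le1$ and $|y_i|\le1+|y_{i-1}|/2$.

Squaring the recursion gives $|u_l|=u_l^2+(1-u_{l+1}^2)/4$. Therefore
$$\sum_{l=0}^{K-1}4^{-l}|u_l|=u_0^2-4^{-K}u^2+\frac{1-4^{-K}}3,$$
and (9) follows. ∎

### Proof of Proposition 1

Take $M=L$, so that $h_M=18K+5=T$. Let $\eta=1/24$ and $w_L=\eta u_0$ with $u_0\in[-1,1]$. Then $\|w\|_1\le1/12$. By (5), only $\zeta_T$ depends on $u_0$, and it sweeps an interval of length $1/12$.

For all but finitely many $u_0$, Lemmas 1 and 2 apply and the first action is $3\operatorname{sgn}S(2^{K-2}u_0)$. This changes sign exactly at the odd multiples of $2^{-K}$, of which $[-1,1]$ contains $2^K$. ∎

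### Proof of Theorem III.1

We treat $d=1$. The warp will not depend on $b$, so the general case follows by using one copy per day type.

Set $K=2m+4$, $L=K+1$, $L'=L+m$ and $\eta=1/(300I)$. Use the blocks and weights of Section III-B, followed by $m+2I$ levers with orientations $o_i=(-1)^{i-L}$. Then $h_M=5+18K+4m+8I=77+40m+8I\le T$.

**Prices.** Define $\alpha_j$ by
$$4^{m+1}\alpha_j=3^m\left\lceil\frac{4^{m+1}}{3^m}\right\rceil+\sum_{i=1}^mb_{j,i}3^{i-1}+\frac14 .\tag{17}$$
Then $1\le\alpha_j\le1+\frac38(\frac34)^m<\frac32$. Put
$$v_0=3,\qquad v_{2j-1}=\tfrac32(3-\alpha_j)\in[\tfrac94,3],\qquad v_{2j}=3\alpha_j^2\in[3,7],\qquad v_{2I+1}=0 .$$
Set $w_i=0$ for $L\le i<L'$, and
$$w_{L'+l}=(-1)^{m+l}\eta\,(v_l-v_{l+1}),\qquad 0\le l\le2I .$$
Then $\|w\|_1\le\eta(14I+8)\le1/12$. Let $\theta_b$ be given by (5). The sum $\sum_{i\ge L}(-1)^iw_i$ telescopes to $3(-1)^L\eta$, so $\Gamma(w)$ does not depend on $b$.

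Changing $b$ moves each $\alpha_j$ by at most $\frac18(\frac34)^m$, and each $v_l$ by at most $\frac98(\frac34)^m$. Every price therefore moves by at most $4I\eta\cdot\frac98(\frac34)^m\le(\frac34)^m$.

**States.** In $s_{j,k}$, blocks $L+1,\dots,L+k$ and block $L'+2j-1$ have gain $\frac13$. All other blocks after $L$ have gain 1. The only nonzero offset is $\kappa_i=o_i9^{-k}/3$, at $i=L'+2j$.

**The recursion.** For $i\ge L$, write $q_i=(-1)^{i-L}\eta\hat q_i$. By (6),
$$\hat q_{L'+l}=\begin{cases}v_l,&l\ge2j-1,\\ v_l-\frac23v_{2j-1},&l<2j-1 .\end{cases}$$
These numbers are at least $\frac14$, and $\hat q_{L'}=\alpha_j$. The remaining $m$ levers preserve positivity and give
$$u_0=\hat q_L=3^{-k}\alpha_j\in(0,\tfrac12].$$
So all orientations after block $L$ are correct. Furthermore,
$$\sum_{\text{levers}}q_i\kappa_i=\tfrac13\eta9^{-k}v_{2j}=\eta u_0^2 .\tag{18}$$

**Reading the bit.** Since $2^{K-2}=4^{m+1}$, equation (17) shows that $2^{K-2}u_0$ is congruent modulo 1 to
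$$\xi=\sum_{i=1}^kb_{j,i}3^{i-1-k}+\tfrac143^{-k}.$$
This lies in $(\frac13,\frac12)$ if $b_{j,k}=1$, and in $(0,\frac16)$ otherwise. Hence $u=S(\xi)=4\xi-1=u^b_{j,k}$, which proves (11).

Lemma 2 now applies. Since $g_{L+1}=\frac13$, we have $|y_{L+1}|<\frac23$, and every later $|y_i|$ is below $\frac23+\frac1{27}$. All conditions of Lemma 1 hold.

Substitute (9) and (18) into (7). The terms $\eta u_0^2$ cancel, leaving
$$\phi(s_{j,k},a;\theta_b)=-\Gamma(w)+\tfrac13\eta(1-4^{-K})+\eta4^{-K}\big(\tfrac13ua-u^2\big).$$
The first two terms do not depend on $j$, $k$, $a$ or $b$. This is (10) with $\bar\omega_1=4^K/\eta$. ∎

### Proof of Theorem IV.1

Apply Theorem III.1 with $m=\lfloor(T-77)/80\rfloor\ge T/236$ and $I=5m$. Fix the last row of $b$ to zero, and let $s_\circ=s_{dI,1}$. This leaves $N=(dI-1)m\ge4dm^2$ free bits. Set
$$\varepsilon=\min\Big\{\tfrac{1-\gamma}4,\ \tfrac1{10}\sqrt{C^*N/n}\Big\}.$$

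**Instances.** The state space consists of $s_\circ$ and the $N$ states $s_{j,k}$ with $j<dI$. Let $\rho$ be uniform on the latter, and let $P(\cdot\mid s,a)=\rho$. In instance $b$, the observed reward is $\pm\psi_{\max}$ with mean $r_b=\varepsilon\psi_{\max}F_b$. The distribution $\mu$ puts mass $1/(C^*N)$ on each pair $(s_{j,k},\pm3)$ with $j<dI$, and the remaining mass on $(s_\circ,3)$.

Since $|F_b|\le2$, we have $|r_b|\le(1-\gamma)\psi_{\max}/2$. The functions
$$Q^\pi=r_b+\gamma J(\pi),\qquad \mathcal T^\pi f=r_b+\gamma f(\rho,\pi)$$
are bounded by $\psi_{\max}$ and are increasing affine warps of $\phi(\cdot,\cdot;\theta_b)$. This gives Assumption 1.

The policy $\pi_{\theta_b}$ maximizes $r_b$ at every state, so we take $\theta^*=\theta_b$. Its state-action distribution is at most $C^*\mu$, which gives Assumption 2. Items 1–3 follow from Theorem III.1.

**Reduction to testing.** Let $\hat a_{j,k}$ be the mean action of $\hat\pi$ at $s_{j,k}$, and let $\hat b_{j,k}=\mathbf 1\{\hat a_{j,k}>0\}$. By (10) and (11),
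$$J(\pi_{\theta_b})-J(\hat\pi)=\frac{\varepsilon\psi_{\max}}{(1-\gamma)N}\sum_{j<dI,\,k}\Big(|u^b_{j,k}|-\tfrac13u^b_{j,k}\hat a_{j,k}\Big)\ge\frac{\varepsilon\psi_{\max}}{3(1-\gamma)N}\sum_{j<dI,\,k}\mathbf 1\{\hat b_{j,k}\ne b_{j,k}\}.$$

**Assouad's argument.** Flipping $b_{j,i}$ changes $u^b_{j,k}$ by $4\cdot3^{i-1-k}$ for $k\ge i$, and changes nothing else. The right side of (10) is 3-Lipschitz in $u\in[-1,1]$, so $F_b(s_{j,k},a)$ changes by at most $4\cdot3^{i-k}$.

Two sign variables with means $x,x'\in[-\frac12,\frac12]$ have KL divergence at most $\frac43(x-x')^2$. The divergence between the two laws of $\mathcal D$ is therefore at most
$$n\cdot\frac2{C^*N}\cdot\frac43\varepsilon^2\cdot16\sum_{l\ge0}9^{-l}=\frac{48n\varepsilon^2}{C^*N}<\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $\frac12$. Under a uniform prior on the free bits, each bit is thus estimated incorrectly with probability at least $\frac14$. The average suboptimality is at least $\varepsilon\psi_{\max}/(12(1-\gamma))$, which proves the theorem. ∎

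**Strictly convex costs.** Add $\delta\sum_ta_t^2$ to the cost, and define $F_b$ from the new optimal value with the same warp. For small $\delta>0$, the optimal plans at $\theta_b$ are unchanged and keep positive multipliers. Assumptions 1 and 2 still hold, because $|r_b|\le(1-\gamma)\psi_{\max}$ suffices above. The rewards converge uniformly as $\delta\to0$. With all other parameters fixed, the lower bound therefore holds with constant $c/2$ for every sufficiently small $\delta$.

### Proof of Theorem IV.2

Rescale so that $\psi_{\max}=1$, and assume as usual that the suprema below are measurable. For $f,f'\in\mathcal F$ and $\pi\in\Pi$, put
$$X_{f',f,\pi}=(f'(s,a)-Y)^2-((\mathcal T^\pi f)(s,a)-Y)^2 .$$
Then $\mathbb EX=\|f'-\mathcal T^\pi f\|_{2,\mu}^2$, $|X|\le12$ and $\mathbb EX^2\le36\,\mathbb EX$. Let $\Xi=\sup_X(\frac12\mathbb EX-\mathbb E_{\mathcal D}X)$.

**Pessimism.** Assumption 1 gives
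$$\mathcal E_{\mathcal D}(Q^\pi,\pi)\le\Xi,\qquad \mathcal E_{\mathcal D}(f,\pi)\ge\tfrac12\|f-\mathcal T^\pi f\|_{2,\mu}^2-\Xi .$$
The first inequality implies $\mathcal L(\hat\pi)\le(1-\gamma)J(\hat\pi)+\beta\Xi$. Combine the second with Assumption 2 and the telescoping identity $(1-\gamma)(f(\rho,\pi)-J(\pi))=\mathbb E_{\nu^\pi}[f-\mathcal T^\pi f]$. This gives
$$\mathcal L(\pi_{\theta^*})\ge(1-\gamma)J(\pi_{\theta^*})+\min_{x\ge0}\big(\tfrac\beta2x^2-\sqrt{C^*}x\big)-\beta\Xi .$$
Hence
$$(1-\gamma)\big(J(\pi_{\theta^*})-J(\hat\pi)\big)\le\frac{C^*}{2\beta}+2\beta\Xi+\frac1n .\tag{19}$$

**Covering.** A set of $k$ affine functions on $\mathbb R^p$ has at most $(2k+1)^p$ sign patterns. Fix the data. The actions $\pi_\theta(s_i')$ are determined by at most $nV^2$ comparisons between vertices, each affine in $\theta$.

At a fixed state-action pair, a critic is a maximum of at most $V$ linear functions of $(\omega_1\theta',\omega_1,\omega_2)\in\mathbb R^{p+2}$. Its values at $n$ fixed pairs, rounded down to multiples of $1/n$, are determined by at most $n(2n+1)V$ signs.

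Apply this to $f'$, to $\mathcal T^\pi f\in\mathcal F$, and to $f$ for each pattern of actions. The vectors $(X_1,\dots,X_n)$ of sample values then have a sup-norm cover of radius $\mathcal O(1/n)$ and size $\mathcal N$, where $\log\mathcal N=\mathcal O(p\log(2nV))$.

**Offset symmetrization** (as in [21]). Put $\bar X=X/36$ and $U=\bar X-\bar X^2/4$. Since $\mathbb E\bar X^2\le\mathbb E\bar X$ and $U^2\le2\bar X^2$,
$$\tfrac12\mathbb E\bar X-\mathbb E_{\mathcal D}\bar X\le(\mathbb E-\mathbb E_{\mathcal D})U-\tfrac18(\mathbb E+\mathbb E_{\mathcal D})U^2 .$$
Introducing an independent copy of the data and independent uniform signs $\varsigma_i$ gives
$$\mathbb E\,\Xi\le\frac{72}n\,\mathbb E\sup_U\sum_{i=1}^n\big(\varsigma_iU_i-\tfrac18U_i^2\big).$$
For any fixed vector $U$, we have $\mathbb E_\varsigma\exp\big(\frac14\sum_i(\varsigma_iU_i-U_i^2/8)\big)\le1$. The expected maximum over the cover is therefore at most $4\log\mathcal N$, and passing to the cover costs $\mathcal O(1)$.

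Thus $\mathbb E\,\Xi=\mathcal O(p\log(2nV)/n)$. Taking expectations in (19) with the stated $\beta$ completes the proof. ∎
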